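# A Spectral Criterion for the Hardness of Out-of-time-order Correlators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reconstructing an out-of-time-order correlator (OTOC) from forward evolution can take exponentially many queries. We show that the density of states $\rho$ of the dynamics decides whether this can happen. If $\int\log\rho=-\infty$, every fixed OTOC can be estimated to any constant precision without ancillas, using a number of forward queries independent of the system size. If $\int\log\rho>-\infty$, there is a positive error floor, and going below it takes exponentially many queries in the worst case, even with unlimited quantum memory. For the four-point OTOC at one time step, we determine this floor for every density of states, up to a logarithmic factor. It is the geometric mean of $\rho$ over the most sparsely occupied quarter of the unit circle.

## I. Introduction

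Out-of-time-order correlators are a standard probe of quantum chaos [1, 2]. Measuring them directly requires running the dynamics backwards, and several protocols have been designed to avoid that step [3, 4]. Cotler, Schuster and Mohseni [5] showed that avoiding it can have an exponential price. Their example is built from Haar-random unitaries, whose eigenvalues cover the unit circle evenly.

Much has been learned since. Time reversal remains advantageous against experiments with quantum memory, even for shallow circuits [6]. It is needed for amplitude estimation [7] and for Heisenberg-limited Hamiltonian testing [8]. Synthesizing the inverse of a $d$-dimensional unitary takes order $d^2$ queries, even approximately [9], and a recent single-register construction for generators of small norm uses $O(d^2\log(d/\varepsilon))$ queries [10]. These results leave open which dynamics actually have inaccessible OTOCs.

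Here we ask whether the flat spectrum in the example of [5] matters. *Given the density of states of an otherwise unknown unitary, how accurately can a time-ordered experiment determine its OTOC?* To our knowledge this question has not been considered before.

We answer it for every density of states. The boundary between easy and hard is Szegő's condition from classical prediction theory. The easy side is achieved in the ancilla-free setting of [5], while the hard side holds against arbitrary circuits with controlled forward queries. On the hard side, the attainable error can be much smaller than the classical prediction error suggests.

Section II reviews OTOCs and Szegő's theorem. Section III defines the experiments, and Section IV states the results and explains the ideas behind them. Section V is a discussion, and the proofs are in the Appendices.

## II. Review of OTOCs and linear prediction

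Let $U$ be one time step of the dynamics of $n$ qubits, let $d=2^n$, and let $\tau$ denote the normalized trace. Fix single-qubit Pauli operators $W,V$ on two different qubits. The infinite-temperature OTOC is
$$\mathsf{OTOC}(U)=\tau\big(U^\dagger WU\,V\,U^\dagger WU\,V\big).$$
More generally, a *correlator* is an expression
$$\tau\big(U^{a_1}P_1\cdots U^{a_k}P_k\big),\qquad a_1+\dots+a_k=0,\tag{1}$$
with known unitaries $P_i$. This covers OTOCs of all orders at all integer times.

The *density of states* $\mu_U$ is the uniform distribution on the eigenvalues of $U$. For probability measures on the circle we write $\hat\mu(a)=\int z^a d\mu$, and we metrize weak convergence by
$$\operatorname{dist}(\mu,\mu')=\sup_{a\ge1}|\hat\mu(a)-\hat\mu'(a)|/a .$$
Integrals with no measure indicated, and sizes of sets, refer to $d\theta/2\pi$. We write $\rho$ for the density of the absolutely continuous part of $\mu$.

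**Szegő's theorem** [11]. *For every probability measure $\mu$ on the circle, with the infimum taken over polynomials $p$,*
$$\inf_p\int|z^{-1}-p(z)|^2\,d\mu=\exp\int\log\rho .$$

Thus $\exp\int\log\rho$ measures how well a backward step can be imitated by a linear combination of forward steps. Linear prediction of this kind is commonly used to extrapolate two-point functions [12, 13]. For OTOCs the relevant quantity turns out to be
$$\Gamma(\mu)=\inf_{|S|=1/4}\exp\Big(4\int_S\log\rho\Big).\tag{2}$$
We have $\Gamma(\mu)\le\exp\int\log\rho\le1$, and $\Gamma(\mu)=0$ exactly when $\int\log\rho=-\infty$.

## III. Time-ordered experiments

We use a weak model for upper bounds and a strong model for lower bounds.

**Definition 1** (Ancilla-free experiment). An ancilla-free time-ordered experiment acts on the $n$ system qubits alone. It alternates applications of $U$ with generalized measurements $\{F_i\}$, where $\sum_iF_i^\dagger F_i=1$, and records the outcomes classically.

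This is the model in the main text of [5]. The appendix there specializes to rank-one $F_i$, whereas our protocol uses operators of higher rank.

**Definition 2** (Coherent experiment). A coherent time-ordered experiment is any quantum circuit, with any number of ancillas, that queries controlled-$U$.

A *forward word* is a product of the letters $U$ and $P_i^{\pm1}$, and its degree is the number of $U$'s. For forward words $A,B$, we call $\tau(AB^\dagger)$ a *time-ordered trace* of degree $\deg A-\deg B$. A *datum* is a product
$$\tau(AB^\dagger)\prod_j\tau(U^{b_j}),\qquad \deg A-\deg B+\sum_jb_j=0 .$$
The next lemma combines ancilla-free measurement of correlators [14] with the twirling trick of [15].

**Lemma 1.** *An ancilla-free experiment can estimate any fixed datum, to any fixed accuracy and confidence, with a number of queries independent of $n$.*

*Proof.* For a uniformly random Pauli string $R$, we have $\mathbb E[RU^bR^\dagger]=\tau(U^b)$. Append an independent block $RU^{|b_j|}R^\dagger$ to $A$ for each $b_j>0$, and to $B$ for each $b_j<0$. The datum becomes $\mathbb E\,\tau(A'B'^\dagger)$, where $A'=A_qU\cdots UA_0$ and $B'=B_qU\cdots UB_0$ have the same degree $q$, and the $A_s,B_s$ are known unitaries.

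Start from the maximally mixed state. In slot $s$, measure $F_\omega=(A_s+\omega B_s)/\sqrt8$ with $\omega\in\{\pm1,\pm i\}$. Then
$$\sum_\omega F_\omega^\dagger F_\omega=1,\qquad\sum_\omega2\omega\,F_\omega XF_\omega^\dagger=A_sXB_s^\dagger .$$
So $\prod_s2\omega_s$ is an unbiased estimator of the datum, with modulus $2^{q+1}$. ∎

## IV. Spectral criterion for hardness

Our first result says that a sparse region of the spectrum makes OTOCs accessible. We set $0\cdot\log(e/0)=0$.

**Theorem 1** (Easiness above the floor). *Let $\mathcal M$ be a closed set of probability measures with $\Gamma(\mu)\le\gamma\le1$ for all $\mu\in\mathcal M$, and let $\varepsilon>0$. There are $\delta>0$ and $T<\infty$, independent of $n$, with the following property. An ancilla-free experiment with $T$ queries estimates $\mathsf{OTOC}(U)$ to within*
$$10^3\,\gamma\log(e/\gamma)+\varepsilon,$$
*with probability at least $0.99$, for every $U$ with $\operatorname{dist}(\mu_U,\mathcal M)\le\delta$. If $\gamma=0$, the same holds for any correlator (1), with $\delta$ and $T$ depending also on its exponents.*

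The converse holds for every measure with $\Gamma(\mu)>0$.

**Theorem 2** (Exponential hardness below the floor). *Let $\Gamma(\mu)>0$ and let $n$ be sufficiently large. Suppose a coherent experiment estimates $\mathsf{OTOC}(U)$ to within $\Gamma(\mu)/2000$, with probability at least $2/3$, for every $U$ with $\operatorname{dist}(\mu_U,\mu)\le2^{-n/40}$. Then it makes at least $2^{n/100}$ queries. The same holds for $\mathsf{OTOC}(U^t)$, for each fixed $t\ge1$.*

Define the *error floor* $\mathsf E(\mu)$ as the infimum of the errors achievable for $\mathsf{OTOC}(U)$, with $2^{o(n)}$ queries, on all $U$ with $\mu_U$ in some fixed neighborhood of $\mu$. The two theorems give the following.

**Corollary 1.** *For every $\mu$, and in either model of experiment,*
$$\frac{\Gamma(\mu)}{2000}\le\mathsf E(\mu)\le10^3\,\Gamma(\mu)\log\frac e{\Gamma(\mu)} .$$
*In particular, $\mathsf E(\mu)=0$ if and only if $\int\log\rho=-\infty$.*

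Here are three examples.

* **Bounded bandwidth.** Let $U=e^{-iH\Delta t}$, where we know only that the spectrum of $H$ has width at most $B$. For a fixed value $B\Delta t<2\pi$, every fixed correlator can be estimated at a cost independent of $n$. For $B\Delta t\ge2\pi$, the cost is exponential.
* **A pseudogap.** Let $\rho=a\ll1$ on a fraction $s$ of the circle and be constant elsewhere. Then $\mathsf E(\mu)$ is of order $a^{\min(1,4s)}$, up to a logarithm. The classical prediction error is of order $a^s$.
* **A Gaussian.** If the eigenphases are normally distributed modulo $2\pi$, with small variance $\sigma^2$, then $\log\mathsf E(\mu)=-37\pi^2/(96\sigma^2)+O(\log(1/\sigma))$.

For Theorem 1, we compare two large systems with the same time-ordered traces. The difference of their four-point functions is a four-linear form in functions of $U$. It is controlled by the $L^1(\mu)$ norm in any one slot and the supremum norm in the other three. Interpolating between these four estimates produces the quarter in (2).

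For Theorem 2, we arrange four sectors in a ring and thread a sign $\lambda=\pm1$ through it. When $\log\rho$ is integrable, there is a phase variable $v$ that is correlated with $z^{-1}$ but with no nonnegative power of the eigenvalue $z$. We put freely independent copies of $v$ on the four links, with alternating orientations. A trace can then wind around the ring only if the direction of time alternates, so the OTOC sees $\lambda$ while time-ordered traces do not. A random change of basis ensures that a coherent experiment sees nothing beyond those traces.

## V. Discussion

A spectral gap of any fixed width removes the exponential obstruction found in [5], as does a sufficiently strong zero of $\rho$. Every other density of states supports such an obstruction. Quantum memory and controlled queries do not move this boundary.

Three questions remain open. First, we do not know whether the logarithm in Corollary 1 is necessary. Second, the query count in Theorem 1 comes from a compactness argument, so we have no explicit bound on its growth with $1/\varepsilon$ or with the evolution time. Third, the hard unitaries are nonlocal, like those of [5]. It would be interesting to find the floor when the dynamics is also promised to be local.

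## Appendix A: Technical preliminaries

### 1. Hardy spaces

We use three standard facts [16].

* **Outer functions.** If $\varphi\ge0$ and both $\varphi$ and $\log\varphi$ are integrable, there is an outer function $D\in H^1$ with $|D|=\varphi$ on the circle and $D(0)=\exp\int\log\varphi$.
* **Smirnov's theorem.** If $g\in H^1$, $D$ is outer, and $g/D$ is integrable on the circle, then $g/D\in H^1$.
* **The F. and M. Riesz theorem.** A finite complex measure that annihilates $z^a$ for all $a\ge1$ has a density in $H^1$.

### 2. Free probability and Haar integration

Subalgebras of a tracial $*$-algebra are *free* if every *reduced product* has trace zero. A reduced product is a nonempty product of traceless elements in which neighbors come from different subalgebras. Reduced products with different sequences of subalgebras are then orthogonal for the inner product $\tau(B^\dagger A)$.

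Voiculescu's theorem [17] concerns bounded families of matrices whose joint moments converge. If the families are conjugated by independent Haar unitaries, all normalized traces of words converge in probability to those of free copies.

For $m\ge k$, a Haar average over $U(m)$ of $k$ matrix entries and $k$ conjugate entries is a sum of index contractions weighted by Weingarten functions. These are rational in $m$, with denominators dividing $\prod_{|i|<k}(m+i)^k$ [18].

### 3. Path recording

Consider a record register with orthonormal basis $|R_1,R_2\rangle$, indexed by two multisets of pairs $(x,y)\in[N]^2$. Let $\mathrm{Dom}$ and $\mathrm{Im}$ be the sets of first and second coordinates in $R_1\cup R_2$. For records with fewer than $N$ pairs, define
$$\ell_0|x\rangle|R_1,R_2\rangle=\frac1{\sqrt{N-|\mathrm{Im}|}}\sum_{y\notin\mathrm{Im}}|y\rangle|R_1\cup\{(x,y)\},R_2\rangle,$$
$$r_0|y\rangle|R_1,R_2\rangle=\frac1{\sqrt{N-|\mathrm{Dom}|}}\sum_{x\notin\mathrm{Dom}}|x\rangle|R_1,R_2\cup\{(x,y)\}\rangle,$$
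$$\tilde Q=\ell_0(1-r_0r_0^\dagger)+(1-\ell_0\ell_0^\dagger)r_0^\dagger .\tag{3}$$
All three operators are partial isometries [19].

**Theorem 8 of [19].** *Let a circuit make $T$ calls to each of $Q$ and $Q^\dagger$. Its output, averaged over Haar-random $Q\in U(N)$, is within trace distance $O(T^2/N^{1/8})$ of the output obtained by calling $\tilde Q$ and $\tilde Q^\dagger$ on an initially empty record and discarding the record.*

## Appendix B: Main proofs

### 1. Proof of Theorem 1

Enumerate the data of Section III. We claim that some integer $J$ has the following property. Take two tuples of unitaries $(U,P_i)$ and $(U',P_i')$, of any dimensions, with densities of states within $1/J$ of $\mathcal M$. If their first $J$ data agree to within $1/J$, then their target correlators agree to within $10^3\gamma\log(e/\gamma)+\varepsilon$.

The theorem follows with $\delta=1/J$. Use Lemma 1 to estimate the first $J$ data to within $1/(2J)$. Then output the correlator of any tuple that satisfies the promise and matches the estimates to that accuracy.

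Suppose the claim fails for every $J$. Pass to a subsequence of counterexamples along which the trace of every word converges. Let $\mu,\mu'\in\mathcal M$ be the limiting densities of states. All limiting data agree.

**Removing the global phase.** The data with $A=B=1$ give $\prod_j\hat\mu(b_j)=\prod_j\hat\mu'(b_j)$ whenever $\sum_j b_j=0$. In particular $|\hat\mu|=|\hat\mu'|$. Let $\kappa\mathbb Z$ be the group generated by $\{b:\hat\mu(b)\neq0\}$. The ratio $\hat\mu'/\hat\mu$ extends to a character of $\kappa\mathbb Z$, so $\mu'$ is a rotation of $\mu$.

Multiplying $U'$ by a phase changes neither the data nor the target, so we may assume $\mu'=\mu$. Any time-ordered trace with degree in $\kappa\mathbb Z$ can be completed to a datum using factors with $\hat\mu(b_j)\ne0$. Its two limits therefore agree.

**The difference form.** For Laurent polynomials $f_i$, let
$$\Psi(f_1,\dots,f_k)=\mathbb E_\omega\lim\Big[\tau\Big(\prod_if_i(\omega U)P_i\Big)-\tau\Big(\prod_if_i(\omega U')P'_i\Big)\Big].$$
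Here $\omega$ is uniform among the phases with $\omega^\kappa=1$, which means all phases if $\kappa=0$. The average removes the monomials whose degree is outside $\kappa\mathbb Z$ and leaves the others unchanged. Hence $\Psi$ vanishes on all monomials that give time-ordered traces.

These rotations preserve $\mu$, so Hölder's inequality gives, for each $j$,
$$|\Psi(f_1,\dots,f_k)|\le2\|f_j\|_{L^1(\mu)}\prod_{i\ne j}\|f_i\|_\infty .\tag{4}$$

**Case 1: $\Gamma(\mu)=0$.** By Szegő's theorem, the closure of the polynomials in $L^2(\mu)$ contains $z^{-1}$. It is therefore invariant under multiplication by $z^{-1}$, and contains all Laurent polynomials. Now $\Psi$ vanishes when every $f_i$ is a polynomial. Applying (4) one slot at a time gives $\Psi=0$, a contradiction.

**Case 2: $\Gamma(\mu)>0$.** Here the target is $\mathsf{OTOC}(U)$. Define a four-linear form by
$$\Phi(z^{a_1},z^{a_2},z^{a_3},z^{a_4})=\Psi(z^{-a_1},z^{a_2},z^{-a_3},z^{a_4}).$$
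Suppose exactly three of the $a_i$ are positive. Then the right side has exactly one negative exponent or exactly one positive exponent, so by cyclicity the trace is time-ordered. Proposition 1 below therefore applies, with each $\mu_j$ equal to $\mu$ or its reflection. It bounds the limiting difference of the OTOCs by $10^3\gamma\log(e/\gamma)$, again a contradiction. ∎

**Proposition 1.** *Let $\mu_1,\dots,\mu_4$ be probability measures with $\Gamma(\mu_j)=\Gamma>0$. Let $\Phi$ be a four-linear form on Laurent polynomials such that:*

*(a) $|\Phi(f_1,\dots,f_4)|\le2\|f_j\|_{L^1(\mu_j)}\prod_{i\neq j}\|f_i\|_\infty$ for each $j$;*

*(b) $\Phi(z^{a_1},\dots,z^{a_4})=0$ whenever exactly three exponents are positive.*

*Then $|\Phi(z,z,z,z)|\le10^3\,\Gamma\log(e/\Gamma)$.*

*Proof.* We use a dyadic decomposition by outer functions, a familiar device in the interpolation of Hardy spaces [20]. Let $\rho_j$ be the density of the absolutely continuous part of $\mu_j$, and define the seminorm
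$$|f|_j=\sup\Big\{\Big|\int f\bar g\Big|:\ g\in H^1,\ |g|\le\rho_j\Big\}\le\int|f|\rho_j .$$

**First step: improving (a).** We show that for polynomials $f_i$,
$$|\Phi(zf_1,\dots,zf_4)|\le2|f_j|_j\prod_{i\neq j}\|f_i\|_\infty .\tag{5}$$
Fix the other three slots and put $M=2\prod_{i\ne j}\|f_i\|_\infty$. By (a), the functional $f\mapsto\Phi(\dots,zf,\dots)$ equals $\int f\phi\,d\mu_j$ for some $|\phi|\le M$. By (b), it annihilates $z^a$ for $a<0$. The F. and M. Riesz theorem shows that $\bar\phi\mu_j$ has a density $g\in H^1$, and necessarily $|g|\le M\rho_j$. This gives (5).

**Second step: decomposing the constant function.** Fix $j$. For $c>0$, let $D_c$ be the outer function with modulus $\min(1,\rho_j/c)$. For every set $S$ of size $1/4$ we have $\log D_c(0)\le\int_S\log(\rho_j/c)$. Hence
$$D_c(0)\le(\Gamma/c)^{1/4}.$$
Let $g\in H^1$ with $|g|\le\rho_j$. Then $g_1=g/D_c$ satisfies $|g_1|\le\max(\rho_j,c)$, so $g_1\in H^1$. Since $\int g=D_c(0)\int g_1$,
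$$\int\overline{\big(1-D_c(0)D_c\big)}\,g=D_c(0)\int\big(1-|D_c|^2\big)g_1 .$$
The last integrand vanishes where $\rho_j\ge c$ and has modulus at most $c$ elsewhere. Thus $|1-D_c(0)D_c|_j\le c\,D_c(0)$.

Let $K=\lfloor\log_8(1/\Gamma)\rfloor$. Put $F_0=1$, $F_{K+1}=0$, and $F_k=D_c(0)D_c$ with $c=16^k\Gamma$ for $1\le k\le K$. For all $0\le k\le K+1$ we then have $\|F_k\|_\infty\le2^{-k}$ and $|1-F_k|_j\le8^k\Gamma$. The differences $u_{j,k}=F_k-F_{k+1}$ satisfy
$$\sum_{k=0}^Ku_{j,k}=1,\qquad\|u_{j,k}\|_\infty\le\tfrac32\,2^{-k},\qquad|u_{j,k}|_j\le9\cdot8^k\,\Gamma .$$
Replace the $u_{j,k}$ by their Fejér means of a common large order. These are polynomials. The first two properties persist, and by dominated convergence the third holds up to an error that vanishes as the order grows.

**Third step: summing.** Expand all four slots. In the term with indices $k_1,\dots,k_4$, apply (5) in a slot with the smallest index $k_*$. The term is at most
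$$2\cdot9\cdot(3/2)^3\,\Gamma\;2^{-\sum_i(k_i-k_*)} .$$
There are $K+1\le\log(e/\Gamma)$ values of $k_*$, and for each of them the powers of two sum to at most $16$. The total is at most $972\,\Gamma\log(e/\Gamma)$. ∎

### 2. The hard ensembles and the proof of Theorem 2

Write $\Gamma=\Gamma(\mu)>0$. Choose $c>0$ and a set $S$ of size $1/4$ such that $\rho\le c$ on $S$ and $\rho\ge c$ off $S$. This set attains the infimum in (2).

Let $w=\min(\rho,c)$ and $\eta=\int w\le\min(1,c)$. Let $D$ be the outer function with modulus $w/\eta$, and let $G=D(0)$. Then
$$\eta G^4=\Gamma\,(c/\eta)^3\ge\Gamma .\tag{6}$$
Let $\nu$ be the law of a pair of phases $(z,v)$ with the nonnegative density $w(z)/\eta+\operatorname{Re}\big(\bar v\,z^tD(z)\big)$. Since $D\in H^1$,
$$\mathbb E[v^kz^a]=0\quad(k\ge1,\ a\ge0),\qquad\mathbb E[vz^{-t}]=G/2 .\tag{7}$$

Let $m=2^{\lfloor n/10\rfloor}$. For each $j\in\mathbb Z_4$, fill two $m\times m$ diagonal matrices with $m$ independent samples from $\nu$, and conjugate both by the same Haar unitary. This gives four independent pairs $(z_j,v_j)$ of commuting unitaries. As the size grows, their traces converge to those of four free copies of $\nu$, which we call the *free model*. Define
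$$\pi_0=1,\quad\pi_1=v_0,\quad\pi_2=v_1^\dagger v_0,\quad\pi_3=v_2v_1^\dagger v_0,$$
$$h=v_3^\dagger v_2v_1^\dagger v_0,\qquad Z_j=\pi_j^\dagger z_j\pi_j .$$

After a local change of basis, $W$ and $V$ are $\sigma_x$ on two probe qubits. Put $X_j=V$ for even $j$ and $X_j=W$ for odd $j$. For $\lambda=\pm1$, define isometries $\iota_j:\mathbb C^m\to\mathbb C^4\otimes(\mathbb C^2)^{\otimes2}\otimes\mathbb C^m$ by
$$\iota_j=\tfrac1{\sqrt2}\Big(|j\rangle\otimes|00\rangle\otimes1+|j-1\rangle\otimes X_{j-1}|00\rangle\otimes g_j\Big),$$
where $g_0=\lambda h^\dagger$ and $g_1=g_2=g_3=1$. Their ranges are orthogonal, so for each phase $\zeta$ the operator
$$U_\zeta=\zeta+\sum_j\iota_j(Z_j-\zeta)\iota_j^\dagger$$
is unitary.

Draw $\zeta_1,\dots,\zeta_m$ independently from the probability measure $\mu_0=(\mu-\frac w4\frac{d\theta}{2\pi})/(1-\frac\eta4)$. Let $U^0$ be the direct sum of $m$ blocks of size $16m$, where block $s$ is $U_{\zeta_s}$ if $s\le\eta m$ and the scalar $\zeta_s$ otherwise.

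Finally, put $L=d/(16m^2)$ and $N=mL$, and define
$$U=Q^\dagger\,(U^0\otimes1_L)\,Q .$$
Here $Q\in U(N)$ is Haar-random. It acts on $\mathbb C^L$ together with the factor $\mathbb C^m$ that carries the $Z_j$. In particular it commutes with $W$ and $V$.

*Proof of Theorem 2.* By Proposition 2 below, $U$ satisfies the promise with probability $1-o(1)$. By the same proposition and (6), an estimate with error $\Gamma/2000$ reveals $\lambda$ with probability $2/3-o(1)$. Proposition 3 below rules this out when $T\le2^{n/100}$. ∎

### 3. The OTOC detects the sign

**Proposition 2.** *We have $\mathbb E\operatorname{dist}(\mu_U,\mu)^2=O(1/m)$. Moreover $\mathsf{OTOC}(U^t)\to y_0+\lambda\eta G^4/1024$ in probability, where $y_0$ does not depend on $\lambda$.*

*Proof.* A fraction $\eta/4+O(1/m)$ of the eigenvalues of $U$ come from the $z_j$, and these have density $w/\eta$. The rest have law $\mu_0$. Hence $\hat\mu_U(a)$ has mean $\hat\mu(a)+O(1/m)$ and variance $O(1/m)$, uniformly in $a$. Summing the mean squared errors with weights $1/a^2$ proves the first claim.

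For $P\in\{W,V,WV\}$, the only nonzero blocks $\iota_{j'}^\dagger P\iota_j$ are
$$\iota_{j+1}^\dagger X_j\iota_j=g_{j+1}^\dagger/2$$
and their adjoints. Write $U_\zeta^t=\zeta^t+\sum_j\iota_jY_j\iota_j^\dagger$ with $Y_j=Z_j^t-\zeta^t$, and expand the OTOC.

Each term is a closed walk on $\mathbb Z_4$ with at most four steps, each of size at most one. It depends on $\lambda$ only if it goes around the ring. Two terms go around in each direction, and the two directions give complex conjugate values. Each carries $2^{-4}$ from the links and $1/16$ from the normalization of the trace. So the part of $\mathsf{OTOC}(U_\zeta^t)$ that depends on $\lambda$ is
$$\frac\lambda{64}\operatorname{Re}\tau\big(hY_3Y_2^\dagger Y_1Y_0^\dagger\big).$$

With $y_j=z_j^t-\zeta^t$, this trace equals $\tau(v_3^\dagger y_3\cdot v_2y_2^\dagger\cdot v_1^\dagger y_1\cdot v_0y_0^\dagger)$. In the free model it factorizes, and by (7) it equals $(G/2)^4$. All terms are Laurent polynomials in $\zeta$ whose coefficients converge in probability. Averaging over the $m$ blocks completes the proof. ∎

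### 4. Time-ordered experiments do not detect the sign

**Proposition 3.** *For $T\le2^{n/100}$, the average acceptance probabilities of a coherent $T$-query experiment under $\lambda=1$ and $\lambda=-1$ differ by $o(1)$.*

A *positive word* is a product of the letters $Z_0,\dots,Z_3,h,h^\dagger$. Its *winding* is the number of $h$'s minus the number of $h^\dagger$'s.

*Proof.* Condition on the $\zeta_s$. By Lemma 3 below, the acceptance probability is within $o(1)$ of a polynomial $\mathcal P$ in the traces $\tau(B^\dagger A)$ of positive words, evaluated at $(Z_j,\lambda h)$. By Lemma 4, the mean of $\mathcal P$ is within $O(T^8/m)=o(1)$ of its value in the free model.

Replacing $h$ by $-h$ changes only those traces in which $A$ and $B$ have different windings. By Lemma 2, these vanish in the free model. ∎

**Lemma 2.** *In the free model, positive words with different windings are orthogonal.*

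*Proof.* We unroll the ring onto $\mathbb Z$. Give the edge $\{j,j+1\}$ the color $j\bmod4$, and give the vertex $p$ the height $[p]=p\bmod2\in\{0,1\}$. Write $p\succeq q$ if $p=q$, or if $p$ is odd and $|p-q|=1$. This relation is transitive.

For endpoints $q,p$ of an edge $e$ of color $j$, possibly equal, let
$$\mathcal X_e(q,p)=\operatorname{span}\{v_j^kz_j^a:\ a\ge0,\ k\ge[p]-[q]\}.$$
If $q\not\succeq p$, then $k\ge1$ throughout this span. So (7) implies
$$x\in\mathcal X_e(q,p),\ \ \tau(x)\ne0\quad\Longrightarrow\quad q\succeq p\ \text{ and }\ 1\in\mathcal X_e(q,p).\tag{8}$$

A *chain ending at $s$* is a product $x_r\cdots x_1$ with $x_i\in\mathcal X_{e_i}(q_i,p_i)$, where
$$0\succeq q_1,\qquad p_i\succeq q_{i+1},\qquad p_r\succeq s .$$
The empty product is a chain ending at $0$. A positive word of winding $k$ is a chain ending at $4k$. Indeed, read from right to left, each $v_j^{\pm1}$ crosses an edge of color $j$ and changes the height by $\pm1$, while each $z_j$ sits at an endpoint of such an edge.

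We claim that every chain is a linear combination of chains with the same end that are empty or reduced products. We use induction on $r$.

* Suppose two neighbors have the same color. Distinct edges of one color are at distance at least three, so the neighbors lie on the same edge $e$. Since $[p_i]\ge[q_{i+1}]$, their product lies in $\mathcal X_e(q_i,p_{i+1})$. Merging them shortens the chain.
* Otherwise, write each $x_i$ as $(x_i-\tau(x_i))+\tau(x_i)$ and expand. By (8), the centered factors stay in their spaces, so the fully centered term is a reduced chain. By (8) and transitivity, every other nonzero term is a multiple of a shorter chain.

Next, the colors of a chain determine its edges. The first edge contains $0$, so its color determines it. If $o$ is the odd endpoint of $e_i$, then $q_{i+1}\in\{o-1,o,o+1\}$. Thus $e_{i+1}$ is one of four consecutive edges, and these have distinct colors.

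For the last edge we likewise have $s\in\{o-1,o,o+1\}$, and this set contains at most one multiple of four. Chains ending at different multiples of four therefore have different color sequences. When they are reduced or empty, freeness makes them orthogonal. ∎

For the next lemma we absorb $\lambda$ into $h$. We can write controlled-$U^0$ as $\mathcal U=\sum_AE_A\otimes A$, with fixed matrices $E_A$ and positive words $A$ of length at most three. Keeping the $E_A$ fixed, this expression is unitary whenever $Z_0,\dots,Z_3,h$ are unitaries of any common size $m'$.

**Lemma 3.** *Fix a coherent experiment with $T\le2^{n/100}$ queries, with $n$ large. There is a polynomial $\mathcal P$ in the traces $\tau(B^\dagger A)$ of positive words, with total word length at most $6T$ in each monomial, such that:*

*(i) $0\le\mathcal P\le2$ on unitaries $Z_j,h$ of every size $m'$;*

*(ii) for $m'=m$, the acceptance probability averaged over $Q$ is $\mathcal P+o(1)$, uniformly in the matrices and the experiment.*

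*Proof.* We may take the experiment to be a unitary circuit followed by a projective measurement. We give polynomial rings the Fock inner product, in which $\|1\|=1$ and differentiation is adjoint to multiplication. All operator norms below are taken on polynomials of degree $O(T)$.

**First step: an ideal process.** Give $M_{m'}$ the inner product $\tau(a^\dagger b)$, and let $\mathcal K$ be its traceless subspace. For each $a$ in an orthonormal basis of $\mathcal K$, introduce an $N\times N$ matrix of variables $\xi^a$, and extend linearly in $a$. Let $\mathcal F'$ be the polynomial ring in these variables.

The matrix $C_a=\xi^a/\sqrt N$ acts on $\mathbb C^N\otimes\mathcal F'$. Put $C(a\otimes\psi)=C_a\psi$ for $a\in\mathcal K$. Commuting derivatives to the right shows that, in degree $q$, the operator $C^\dagger C-1$ is $1/N$ times a sum of $q$ swaps. Hence $C^\dagger C=1+O(T/N)$, uniformly in $m'$. Define
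$$\mathsf S\psi=1\otimes(1-CC^\dagger)\psi+C^\dagger\psi\ \in\ M_{m'}\otimes\mathbb C^N\otimes\mathcal F' .$$
Then $\mathsf S^\dagger\mathsf S=1+C(C^\dagger C-1)C^\dagger=1+O(T/N)$.

Run the experiment starting from $1\in\mathcal F'$, with each query replaced by $\mathsf S^\dagger\mathcal U\mathsf S$. Here words act on $M_{m'}$ by left multiplication. Let $\mathcal P$ be the squared norm of the accepting component. It is at most $(1+O(T/N))^{2T}\le2$, which proves (i).

Write $A^\circ=A-\tau(A)$. On a product of entries of matrices $\xi^{A^\circ}$, the map $C^\dagger$ deletes one factor, summed over choices, and puts the corresponding $A^\circ$ in the first register. The map $C$ converts the first register back into a factor. Left multiplication by a word $B$ acts as
$$1\mapsto B^\circ+\tau(B),\qquad A^\circ\mapsto(BA)^\circ-\tau(A)B^\circ+\tau(BA)-\tau(B)\tau(A).$$
By induction, each component of the final state is a polynomial in traces $\tau(A)$ and entries of $\xi^{A^\circ}$, with $A$ positive. Each monomial has total word length at most $3T$. The coefficients depend neither on the matrices nor on $m'$.

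Wick's formula evaluates the squared norm in terms of the pairings $\tau(B^\dagger A)-\tau(B^\dagger)\tau(A)$. So $\mathcal P$ has the stated form.

**Second step: the real process.** Take $m'=m$, with the nonidentity Pauli strings as the basis of $\mathcal K$. We abbreviate $a\otimes1_L$ to $a$. By the theorem of [19], we may replace $Q$ by $\tilde Q$ at a cost $O(T^2/N^{1/8})$.

Let $\mathcal F$ be the polynomial ring in two $N\times N$ matrices of variables $\alpha,\beta$. Identify $|R_1,R_2\rangle$ with the normalized monomial $\prod_{(x,y)\in R_1}\alpha_{yx}\prod_{(x,y)\in R_2}\beta_{xy}$. Put $\ell=\alpha/\sqrt N$ and $r=\beta/\sqrt N$. Then
$$\|\ell-\ell_0\|+\|r-r_0\|=O\big(T^{3/2}/\sqrt N\big).\tag{9}$$
Indeed, the normalizations differ by a factor $1+O(T/N)$. The terms omitted from $\ell_0$ or $r_0$ form a matrix with $O(T)$ nonzero entries in each row and column, each of size $O(\sqrt{T/N})$. Commuting derivatives to the right as before also gives
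$$\ell^\dagger a\ell=\tau(a)+O(T\|a\|/N).\tag{10}$$

**Third step: comparing the processes.** Let $\mathsf J:\mathcal F'\to\mathcal F$ be the substitution $\xi^a\mapsto\beta a\alpha/\sqrt N$. It sends different degrees to orthogonal subspaces.

For $f$ homogeneous of degree $q$, the coefficient tensor of $\mathsf Jf$ is the symmetric coefficient tensor of $f$, tensored with $q$ maximally entangled unit vectors on $\mathbb C^L\otimes\mathbb C^L$. Wick's formula writes $\|\mathsf Jf\|^2$ as a sum over permutations $\sigma$ of the $\beta$'s and $\sigma'$ of the $\alpha$'s. The terms with $\sigma=\sigma'$ sum to $\|f\|^2$. Every other term has modulus at most $L^{\#(\sigma^{-1}\sigma')-q}\|f\|^2/q!$, where $\#$ counts cycles. Since $\sum_\sigma L^{\#\sigma-q}=\prod_{i<q}(1+i/L)$,
$$\mathsf J^\dagger\mathsf J=1+O(T^2/L).\tag{11}$$

Substitution and the chain rule give the exact identities
$$\mathsf JC_a=r\,a\,\ell\,\mathsf J,\qquad r^\dagger\mathsf J=\sum_aa\,\ell\,\mathsf J\,C_a^\dagger,\qquad rr^\dagger\mathsf J=\mathsf J\,CC^\dagger .$$
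Define $\mathsf J_1(a\otimes\psi)=a\ell\mathsf J\psi$ for all $a\in M_m$, so that $\mathcal U\mathsf J_1=\mathsf J_1\mathcal U$.

Let $\approx$ denote equality up to $O(m^2T^{3/2}/\sqrt N)$ in norm. The factor $m^2$ accounts for sums over the Pauli basis. From (3), (9) and (10),
$$\tilde Q\mathsf J\approx\ell\mathsf J(1-CC^\dagger)+(1-\ell\ell^\dagger)\sum_aa\ell\mathsf JC_a^\dagger\approx\mathsf J_1\mathsf S .$$
Similarly, up to the errors in (9) and (10), $\tilde Q^\dagger$ sends $\ell\mathsf J\psi$ to $(1-rr^\dagger)\mathsf J\psi=\mathsf J(1-CC^\dagger)\psi$. For a nonidentity Pauli string $a$, it sends $a\ell\mathsf J\psi$ to $ra\ell\mathsf J\psi=\mathsf JC_a\psi$. Thus $\tilde Q^\dagger\mathsf J_1\approx\mathsf J\mathsf S^\dagger$, and so
$$\big(\tilde Q^\dagger\mathcal U\tilde Q\big)\,\mathsf J\approx\mathsf J\,\big(\mathsf S^\dagger\mathcal U\mathsf S\big).$$

The map $\mathsf J$ acts only on the record, so it commutes with the gates and the final measurement of the experiment. Telescoping over the $T$ queries and using (11), the total error is
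$$O\big(T^2N^{-1/8}+m^2T^{5/2}N^{-1/2}+T^2/L\big).$$
Since $m$, $N$ and $L$ have orders $d^{0.1}$, $d^{0.9}$ and $d^{0.8}$, this is $o(1)$. ∎

The last lemma uses interpolation in the inverse dimension, a method from [21, 22].

**Lemma 4.** *Fix $\lambda$. Let $p(m')$ be the mean of $\mathcal P$ at $(Z_j,\lambda h)$ when the random pairs $(z_j,v_j)$ have size $m'$, and let $p(\infty)$ be its value in the free model. Then $|p(m)-p(\infty)|=O(T^8/m)$.*

*Proof.* Each monomial of $\mathcal P$ contains at most $q=42T$ letters $z_j^{\pm1},v_j^{\pm1}$. Average first over the four Haar unitaries and then over the diagonal entries. The mean of a product of unnormalized traces of the diagonal matrices is a polynomial in $m'$. So for $m'\ge q$, the function $p(m')$ is rational with denominator $(m')^q\prod_{|i|<q}(m'+i)^q$.

This denominator has degree $k=2q^2$. Because $p$ is bounded, the numerator has degree at most $k$. Setting $x=1/m'$, we obtain
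$$p(m')=g(x)\Big/\prod_{i=1}^{q-1}(1-i^2x^2)^q,$$
where $g$ is a polynomial of degree at most $k$. Lemma 3(i) gives $|g(1/m')|\le2$ for all $m'\ge q$, and Voiculescu's theorem gives $g(0)=p(\infty)$.

Let $x_0=1/(4k^2)$, and take supremum norms on $[0,x_0]$. Markov's inequality for polynomials states that $\|g'\|\le2k^2\|g\|/x_0$. Every point of the interval is within $x_0^2$ of some $1/m'$ in the interval, so $\|g\|\le2+\|g\|/2$. Hence $\|g\|\le4$ and $\|g'\|\le32k^4$.

For large $n$ we have $1/m\le x_0$, so $|g(1/m)-g(0)|=O(T^8/m)$. The product in the denominator is $1-O(q^4/m^2)$, which completes the proof. ∎
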